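# LOCAL CONVERGENCE OF THE RELAXED PROXIMAL POINT METHOD FOR METRICALLY REGULAR MAPPINGS AND THE RADIAL CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a set-valued mapping between Banach spaces $X$ and $Y$ which is metrically regular at $\bar x$ for $0$ and has locally closed graph. Let $g_n:X\to Y$ vanish at the origin and be Lipschitz continuous with constants $\lambda_n$ on a common neighborhood of it. Aragón Artacho, Dontchev and Geoffroy proved that, from every point near $\bar x$, the iteration $0\in g_n(x_{n+1}-x_n)+T(x_{n+1})$ admits a sequence converging linearly to $\bar x$, provided that $\sup_n\lambda_n$ times the regularity modulus is below $1/2$. We show that, when the steps are relaxed, $1/2$ can be replaced by $1/k(X)$, where $k(X)\in[1,2]$ is the Lipschitz constant of the radial projection of $X$. This enlarges the range in every uniformly non-square space and doubles it in Hilbert spaces. In every Banach space of dimension at least two, the new bound is the best one under which a contraction of the error at each step can be guaranteed. In $L_p[0,1]$, $1\le p<\infty$, neither the bound nor the rate can be improved by any method whose proximal centers are affine combinations of earlier iterates. For a fixed function $g$ and a suitable fixed relaxation, every choice of nearly nearest proximal points leads locally to a solution.

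## 1. INTRODUCTION

This paper concerns the local solution of the inclusion

$$T(x)\ni 0, \tag{1.1}$$

where $T:X\rightrightarrows Y$ and $X$, $Y$ are real Banach spaces. Let $g_n:X\to Y$ satisfy $g_n(0)=0$ and be Lipschitz continuous with constants $\lambda_n$ on a common neighborhood of the origin. Aragón Artacho, Dontchev and Geoffroy [1] studied the iteration

$$g_n(x_{n+1}-x_n)+T(x_{n+1})\ni 0,\qquad n=0,1,2,\dots \tag{1.2}$$

Their main result [1, Theorem 3.1] assumes that $T$ is metrically regular at a solution $\bar x$ for $0$, that its graph is locally closed there, and that

$$\operatorname{reg}T(\bar x|0)\cdot\sup_n\lambda_n<\tfrac12 . \tag{1.3}$$

It provides, for every $x_0$ near $\bar x$, a sequence satisfying (1.2) which converges linearly to $\bar x$, and superlinearly if $\lambda_n\to0$. For (1.2) itself the number $1/2$ cannot be increased, since $T=I$ and $g_n=-I/2$ give $x_{n+1}=-x_n$.

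We keep the subproblems of (1.2) and allow a relaxation parameter:

$$g_n(z_n-x_n)+T(z_n)\ni 0,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n z_n . \tag{1.4}$$

We prove that, with explicit $\alpha_n$ and no further assumption on $T$, the conclusions of [1, Theorem 3.1] hold for (1.4) whenever

$$\operatorname{reg}T(\bar x|0)\cdot\sup_n\lambda_n<\frac1{k(X)} . \tag{1.5}$$

Here $k(X)$ is the Lipschitz constant of the radial projection onto the unit ball of $X$. The right side of (1.5) is at least $1/2$, and it exceeds $1/2$ exactly when $X$ is uniformly non-square. It equals $1$ in Hilbert spaces, about $0.91$ in $L_3$ and about $0.83$ in $L_4$. We also determine the worst-case contraction factor as a function of $\alpha_n$. If $X$ is a Hilbert space and $q_n=\kappa\lambda_n$ with $\kappa$ slightly above the modulus, the best factor is $q_n$, against $q_n/(1-q_n)$ for (1.2).

For $Y=X$ and $g_n=\lambda_nI$, (1.2) is the proximal point algorithm of Martinet [15] and Rockafellar [22]. The theorem of [1] has been developed in several directions. Aragón Artacho and Geoffroy [3] showed that the convergence is uniform under perturbations, Aragón Artacho and Gaydu [2] proved a Lyusternik–Graves theorem for the iteration, and Rashid, Wang and Li [21] studied a Gauss-type selection of the iterates. Matsushita and Xu [16] considered a relaxed iteration close to (1.4) in Euclidean spaces, under a smallness assumption on the modulus. We know of no earlier result for general metrically regular mappings that passes the bound (1.3).

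For mappings from a Hilbert space to itself, much more is known under conditions of monotone type. Gu and Yang [12] found the optimal factors of the relaxed method in the monotone case. Pennanen [19] treated locally cohypomonotone mappings, which include strongly regular ones. Combettes and Pennanen [6] showed that under-relaxation doubles the admissible range of $\lambda_n$ for cohypomonotone mappings. That result is the closest antecedent of ours, and it already gives the range (1.5) when $X=Y$ is a Hilbert space, $g_n=\lambda_nI$ and $T$ is strongly regular. More recent work uses weak Minty conditions [10], submonotonicity [14] or star monotonicity [5]. Metric regularity is a different kind of assumption. It makes sense when $Y\ne X$, and even the backward shift on $\ell_2$, which is metrically regular, satisfies no weak Minty inequality.

The difficulty under metric regularity alone is to locate a proximal point $z$ of a given point $x$. Put $q=\kappa\lambda_n$. The fixed point theorem of [8], on which [1] relies, finds $z$ in a ball around $\bar x$ of radius about $\frac q{1-q}\|x-\bar x\|$. For $q\ge1/2$ this ball contains $x$, and it no longer shows that a step from $x$ towards $z$ reduces the error. We prove a finer fixed point theorem, which places $z$ in the convex hull of the Apollonius set $\{w:\|w-\bar x\|\le q\|w-x\|\}$.

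Its proof adapts the parallel pursuit strategy from differential games [13, 20] to an arbitrary norm and to a pursuer who reacts one step late. For capture near the Apollonius circle in the Euclidean plane, see also [9]. A localization in a similar spirit, for convex-valued one-sided Lipschitz mappings in Euclidean spaces, is due to Beyn and Rieger [4].

Section 2 contains the background material and the fixed point theorem. The main result, Theorem 3.1, is proved in Section 3. Section 4 shows in what sense it is sharp. Section 5 treats a rule for selecting $z_n$ which does not use $\bar x$, and ends with an application to the unrelaxed classical method.

## 2. METRIC REGULARITY AND APOLLONIUS SETS

Throughout, $\dim X\ge2$. We write $\mathbb B_r(a)$ for the closed ball with center $a$ and radius $r$, $d(x,C)$ for the distance from $x$ to $C$, and $\operatorname{co}C$ for the convex hull of $C$. A set is *locally closed* at one of its points if its intersection with some closed ball around that point is closed. We say that $x_n$ converges *linearly* to $x^*$ if $\|x_{n+1}-x^*\|\le\gamma\|x_n-x^*\|$ for some $\gamma<1$ and all $n$. The convergence is *superlinear* if $\gamma$ can be replaced by numbers $\gamma_n\to0$.

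**Definition 2.1.** A mapping $T:X\rightrightarrows Y$ with $\bar y\in T(\bar x)$ is *metrically regular* at $\bar x$ for $\bar y$ if, for some $\kappa>0$,

$$d(x,T^{-1}(y))\le\kappa\, d(y,T(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y). \tag{2.1}$$

The infimum of such $\kappa$ is denoted by $\operatorname{reg}T(\bar x|\bar y)$.

**Definition 2.2.** The *radial constant* of $X$ is

$$k=k(X)=\sup\{\|I-f(\cdot)w\| : w\in X,\ f\in X^*,\ \|w\|=\|f\|=f(w)=1\}. \tag{2.2}$$

Clearly $1\le k\le2$. Our proofs use only (2.2); the following known facts serve to interpret the results. The number $k$ is the Lipschitz constant of $x\mapsto x/\max\{1,\|x\|\}$, and $k<2$ if and only if $X$ is uniformly non-square [24]. In particular, $k<2$ in uniformly convex spaces. Hilbert spaces have $k=1$, and in dimension at least three no other space does [7]. For $1<p<\infty$, Franchetti [11] (see also [23]) proved that

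$$k(L_p[0,1])=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{\frac1p}\big(t^{\frac1{p-1}}+(1-t)^{\frac1{p-1}}\big)^{1-\frac1p}.$$

For $0\le q<1$, $x\in X$ and $\alpha\in\mathbb R$, define

$$A_q(x)=\{z\in X:\|z\|\le q\|z-x\|\},$$

$$\rho(q,\alpha)=\sup\{\|(1-\alpha)x+\alpha z\| : \|x\|=1,\ z\in A_q(x)\}.$$

We have $A_q(tx)=tA_q(x)$ for all real $t$. Each $z\in A_q(x)$ satisfies $\|z-x\|\ge\|x\|/2$ and $(1-q)\|z\|\le q\|x\|$. By convexity of the norm,

$$\|(1-\alpha)x+\alpha z\|\le\rho(q,\alpha)\|x\|,\qquad \|z\|\le\frac q{1-q}\|x\|\qquad\text{for all }z\in\operatorname{co}A_q(x). \tag{2.3}$$

Normalizing $u=x-z$ instead of $x$ gives

$$\rho(q,\alpha)=\sup\Big\{\frac{\|(1-\alpha)u+qv\|}{\|u+qv\|} : \|u\|=1,\ \|v\|\le1\Big\}. \tag{2.4}$$

The denominators are at least $1-q$, so $\rho$ is continuous on $[0,1)\times\mathbb R$.

**Lemma 2.3.** *Let $0\le q<1$.*

(a) *$\rho(q,\alpha)\le|1-\alpha|+|\alpha|q/(1-q)$ for all $\alpha$, and $\rho(q,1)=q/(1-q)$.*

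(b) *If $kq<1$ and $0<\alpha\le1-kq$, then $\rho(q,\alpha)\le1-\alpha(1-kq)/4$.*

(c) *If $kq\ge1$, then $\rho(q,\alpha)\ge1$ for all $\alpha$.*

(d) *If $X$ is a Hilbert space and $\alpha\ge0$, then*

$$\rho(q,\alpha)=\max\Big\{1-\frac\alpha{1+q},\ \frac\alpha{1-q}-1\Big\}.$$

*The least value is $\rho(q,1-q^2)=q$.*

*Proof.* (a) The inequality follows from the second estimate in (2.3). For $\alpha=1$ it is attained at $z=-qx/(1-q)$.

(b) Let $\|x\|=1$, $z\in A_q(x)$ and $u=x-z$, so that $\|z\|\le q\|u\|$ and $\|u\|\ge1/2$. The function $\varphi(t)=\|z+tu\|$ is convex and coercive. Fix $t>kq$. Then $w=z+tu\ne0$, and the subgradients of $\varphi$ at $t$ are the numbers $f(u)$ with $\|f\|=1$ and $f(w)=\|w\|$.

For such an $f$, the operator $P=I-f(\cdot)w/\|w\|$ satisfies $\|P\|\le k$ and $Pw=0$. Hence $t\|Pu\|=\|Pz\|\le kq\|u\|$, and

$$|f(u)|=\|u-Pu\|\ge(1-kq/t)\|u\|>0 .$$

Thus $\varphi$ has no minimizer in $(kq,\infty)$, so it increases on that interval. For $kq<t\le1$ its subgradients are therefore at least $(1-kq/t)\|u\|\ge(t-kq)/2$. It follows that

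$$1-\|(1-\alpha)x+\alpha z\|=\varphi(1)-\varphi(1-\alpha)\ge\frac12\int_{1-\alpha}^1(t-kq)\,dt\ge\frac{\alpha(1-kq)}4 .$$

(c) Choose $w_i,f_i$ as in (2.2) and unit vectors $v_i$ such that $u_i=f_i(v_i)w_i-v_i$ satisfies $\|u_i\|\to k$. Since $f_i(u_i)=0$,

$$\|v_i+(1-\alpha)u_i\|\ge|f_i(v_i)|=\|v_i+u_i\| .$$

Put $z_i=\|u_i\|v_i/k$ and $x_i=z_i+u_i$. Then $z_i\in A_q(x_i)$, $\|z_i-v_i\|\to0$ and $\|x_i\|\ge(1-q)\|u_i\|$. Moreover,

$$\|(1-\alpha)x_i+\alpha z_i\|=\|z_i+(1-\alpha)u_i\|\ge\|x_i\|-2\|z_i-v_i\| .$$

Divide by $\|x_i\|$ and let $i\to\infty$.

(d) For $\|x\|=1$, completing the square shows that $A_q(x)$ is the ball with center $-q^2x/(1-q^2)$ and radius $q/(1-q^2)$. Hence $\rho(q,\alpha)=|1-\alpha/(1-q^2)|+\alpha q/(1-q^2)$, which is the stated formula. $\square$

The next lemma is our main tool. The values of $\Phi$ are not required to be convex.

**Lemma 2.4.** (Fixed Point) *Let $0\le\theta<q<1$, $x\in X$, $M=\|x\|/(1-\theta)$ and $B=\mathbb B_{2M}(0)$. Let $\Phi:X\rightrightarrows X$ be such that $\operatorname{gph}\Phi\cap(B\times B)$ is closed and*

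(i) *$0\in\Phi(x)$;*

(ii) *for all $p,p'\in B$ and $e\in\Phi(p)\cap B$ there is $e'\in\Phi(p')$ with $\|e'-e\|\le\theta\|p'-p\|$.*

*Then $\Phi$ has a fixed point in $\operatorname{co}A_q(x)$.*

*Proof.* The case $x=0$ is trivial. Let $x\neq0$ and put

$$\varepsilon=(q-\theta)\|x\|/4,\qquad h=(1-\theta)\varepsilon/5 .$$

A point $p_i$ will pursue a point $e_i\in\Phi(p_i)$ by steps of length $h$, keeping $p_i-e_i$ almost parallel to $x$.

Start with $p_0=x$, $e_0=v_0=0$ and $s_0=0$. Suppose that at stage $i$ we have $s_i<1$, $\|v_i\|\le\theta h$ and

$$\begin{gathered} e_i=v_0+\dots+v_i\in\Phi(p_i),\qquad p_i=e_i-v_i+(1-s_i)x,\\ \max\{\|p_i-x\|,\|e_i\|\}\le ih\le M .\end{gathered} \tag{2.5}$$

By the intermediate value theorem there is $t_i>0$ with $\|v_i-t_ix\|=h$. Since $\|v_i\|\le\theta h$, we get

$$(1-\theta)h\le t_i\|x\|\le2h,\qquad a_i:=v_i/t_i\in A_\theta(x). \tag{2.6}$$

Put $s_{i+1}=s_i+t_i=t_0+\dots+t_i$. If $s_{i+1}\ge1$, stop. Otherwise (2.6) gives $(i+1)(1-\theta)h\le s_{i+1}\|x\|<\|x\|$, so $(i+1)h\le M$. Set

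$$p_{i+1}=p_i+v_i-t_ix=e_i+(1-s_{i+1})x .$$

Then $\|p_{i+1}-p_i\|=h$, and $p_i$, $p_{i+1}$, $e_i$ all lie in $B$. By (ii) there is $e_{i+1}\in\Phi(p_{i+1})$ such that $v_{i+1}=e_{i+1}-e_i$ has norm at most $\theta h$. Thus (2.5) holds at stage $i+1$.

Since $ih\le M$, the construction stops at some stage $N$. Write $s=s_{N+1}$, so that $s_N<1\le s=s_N+t_N$, and let

$$\bar a=\frac{e_N}s=\sum_{i=0}^N\frac{t_i}s\,a_i .$$

This is a convex combination. By (2.5) and (2.6),

$$\|e_N-\bar a\|\le t_NM\le\frac{2h}{1-\theta},\qquad \|p_N-e_N\|\le\|v_N\|+t_N\|x\|\le3h .$$

We close the remaining gap by Nadler's iteration [17]. Put $w_0=p_N$ and $w_1=e_N$, and use (ii) to choose successively $w_{j+1}\in\Phi(w_j)$ with $\|w_{j+1}-w_j\|\le3h\theta^j$. These points stay within $3h/(1-\theta)\le M$ of $e_N$, hence in $B$, so the choice is always possible. They converge to a point $z$, and $z\in\Phi(z)$ by closedness. The vector $b=z-\bar a$ satisfies $\|b\|\le5h/(1-\theta)=\varepsilon$.

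Finally, since $\|a_i-x\|\ge\|x\|/2$,

$$q\|a_i+b-x\|-\|a_i+b\|\ge(q-\theta)\|a_i-x\|-2\varepsilon\ge0 .$$

Thus $a_i+b\in A_q(x)$ for each $i$, and $z=\sum_i(t_i/s)(a_i+b)\in\operatorname{co}A_q(x)$. $\square$

## 3. CONVERGENCE OF THE RELAXED PROXIMAL POINT ALGORITHM

We state the main result uniformly in the right-hand side $y$ and in the target solution $x^*$, in the spirit of [3]. The statement announced in the introduction is the case $y=0$, $x^*=\bar x$.

**Theorem 3.1.** *Let $T:X\rightrightarrows Y$ be metrically regular at $\bar x$ for $0$, with graph locally closed at $(\bar x,0)$. Let $g_n:X\to Y$ satisfy $g_n(0)=0$ and be Lipschitz continuous on a common neighborhood $U$ of $0$, with constants $\lambda_n$ such that $\lambda=\sup_n\lambda_n$ is finite and*

$$\lambda\operatorname{reg}T(\bar x|0)<\frac1{k(X)} . \tag{3.1}$$

*Fix $\kappa>\operatorname{reg}T(\bar x|0)$ with $k\kappa\lambda<1$, put $q_n=\kappa\lambda_n$, and take real numbers $\alpha_n$ with $\rho(q_n,\alpha_n)\le1$.*

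*Then there are neighborhoods $O$ of $\bar x$ and $V$ of $0$ such that, for all $y\in V$, $x^*\in T^{-1}(y)\cap O$ and $x_0\in O$, there exist sequences $x_n$, $z_n$ which satisfy, for all $n$,*

$$g_n(z_n-x_n)+T(z_n)\ni y,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nz_n, \tag{3.2}$$

$$\|x_{n+1}-x^*\|\le\rho(q_n,\alpha_n)\|x_n-x^*\|,\qquad\|z_n-x^*\|\le\frac{q_n}{1-q_n}\|x_n-x^*\| . \tag{3.3}$$

*In particular:*

(a) *One may take $\alpha_n=1-kq_n$. Then $x_n$ converges linearly to $x^*$ with factor $1-(1-k\kappa\lambda)^2/4$, and superlinearly if $\lambda_n\to0$.*

(b) *If $X$ is a Hilbert space, (3.1) reads $\lambda\operatorname{reg}T(\bar x|0)<1$, and one may take $\alpha_n=1-q_n^2$. Then*

$$\|x_{n+1}-x^*\|\le\kappa\lambda_n\|x_n-x^*\|\quad\text{for all }n .$$

The proof rests on the following description of how a proximal point moves with its center.

**Proposition 3.2.** *Let $T$ be as in Theorem 3.1, let $\kappa>\operatorname{reg}T(\bar x|0)$ and $\lambda\ge0$ satisfy $\kappa\lambda<1$, and let $U$ be a neighborhood of $0$ in $X$. Then there is $\delta>0$ with the following property. Suppose that $g:X\to Y$ satisfies $g(0)=0$ and is Lipschitz continuous on $U$ with a constant $\ell\le\lambda$. If $y\in\mathbb B_\delta(0)$, $x,x',z\in\mathbb B_\delta(\bar x)$ and $y\in g(z-x)+T(z)$, then there is $z'$ with*

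$$y\in g(z'-x')+T(z'),\qquad z'-z\in\operatorname{co}A_{\kappa\ell}(x'-x).$$

*Proof.* Take $\operatorname{reg}T(\bar x|0)<\kappa_0<\kappa_1<\kappa$. Choose $a>0$ such that $\mathbb B_a(0)\subset U$, the inequality (2.1) holds with constant $\kappa_0$ on $W=\mathbb B_a(\bar x)\times\mathbb B_a(0)$, and $\operatorname{gph}T\cap W$ is closed. Choose $\delta>0$ so small that $R=4\delta/(1-\kappa\lambda)$ satisfies

$$R+2\delta\le a,\qquad\delta+\lambda(R+2\delta)\le a .$$

Let $g,y,x,x',z$ be given. If $\ell=0$, take $z'=z$. Otherwise put $\theta=\kappa_1\ell$, $q=\kappa\ell$ and

$$G(p)=y-g(z+p-x'),\qquad\Phi(p)=T^{-1}(G(p))-z .$$

We apply Lemma 2.4 with $x'-x$ in place of $x$. The ball $B$ of that lemma is contained in $\mathbb B_R(0)$. Hence, for $p,e\in B$, we have $z+p-x'\in U$ and $(z+e,G(p))\in W$. Since $G$ is continuous on $B$, the set $\operatorname{gph}\Phi\cap(B\times B)$ is closed. Condition (i) is the assumption $y\in g(z-x)+T(z)$.

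Condition (ii) is trivial for $p=p'$. For distinct $p,p'\in B$ and $e\in\Phi(p)\cap B$, we have $G(p)\in T(z+e)$, and so

$$d(e,\Phi(p'))=d\big(z+e,T^{-1}(G(p'))\big)\le\kappa_0\|G(p')-G(p)\|\le\kappa_0\ell\|p'-p\|<\theta\|p'-p\| .$$

This proves (ii). The lemma gives $p\in\Phi(p)\cap\operatorname{co}A_q(x'-x)$, and $z'=z+p$ has the required properties. $\square$

*Proof of Theorem 3.1.* Take $\delta$ from Proposition 3.2, and put $O=\mathbb B_{\delta/3}(\bar x)$ and $V=\mathbb B_\delta(0)$. Let $y$, $x^*$ and $x_0$ be as in the statement. Suppose that $x_n$ has been found with $\|x_n-x^*\|\le2\delta/3$, as is the case for $n=0$. Then $x_n\in\mathbb B_\delta(\bar x)$.

Since $y\in g_n(0)+T(x^*)$, we may apply the proposition with $g=g_n$, $x=z=x^*$ and $x'=x_n$. It yields $z_n$ with

$$y\in g_n(z_n-x_n)+T(z_n),\qquad z_n-x^*\in\operatorname{co}A_{q_n}(x_n-x^*).$$

Define $x_{n+1}$ by (3.2). Then $x_{n+1}-x^*=(1-\alpha_n)(x_n-x^*)+\alpha_n(z_n-x^*)$, and (2.3) gives (3.3). As $\rho(q_n,\alpha_n)\le1$, we have $\|x_{n+1}-x^*\|\le2\delta/3$, which completes the induction.

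For $\alpha_n=1-kq_n$, parts (a) and (b) of Lemma 2.3 give

$$\rho(q_n,\alpha_n)\le\min\Big\{1-\frac{(1-k\kappa\lambda)^2}4,\ kq_n+\frac{q_n}{1-q_n}\Big\}.$$

This proves (a). Statement (b) follows from Lemma 2.3(d). $\square$

Under (1.3), one can choose $\kappa$ with $\kappa\lambda<1/2$ and take $\alpha_n=1$. By Lemma 2.3(a), Theorem 3.1 then contains [1, Theorem 3.1].

## 4. SHARPNESS

In this section $Y=X$, $T=I$ and $\bar x=0$, so the regularity modulus is $1$. No bound larger than $1$ is possible in (3.1), since for $g_0=-I$ the inclusion in (1.4) has no solution when $x_0\ne0$.

Below that bound, every point of an Apollonius set is a proximal point. Indeed, let $0\le q<1$, $x\ne0$ and $z\in A_q(x)$. Choose $f\in X^*$ with $\|f\|=1$ and $f(z-x)=\|z-x\|$, and put

$$g(u)=-\frac{f(u)}{\|z-x\|}\,z . \tag{4.1}$$

Then $g$ is linear, $\|g\|\le q$ and $g(z-x)+z=0$. As $I+g$ is invertible, $z$ is the only proximal point of $x$.

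**Proposition 4.1.** *Let $X$ be any Banach space of dimension at least two, and consider (1.4) with $T=I$ and $0\le q<1$.*

(a) *If $\gamma<\rho(q,\alpha_0)$, there are a linear $g_0$ with $\|g_0\|\le q$ and arbitrarily small $x_0\ne0$ for which $\|x_1\|>\gamma\|x_0\|$.*

(b) *If $q>1/k(X)$, there are a linear $g_0$ with $\|g_0\|\le q$ and arbitrarily small $x_0\neq0$ for which $\|x_1\|\ge\|x_0\|$, whatever the value of $\alpha_0$.*

*Proof.* For linear $g_0$ the step is homogeneous, so the size of $x_0$ is irrelevant. Part (a) follows from the definition of $\rho$ and (4.1).

For (b), take $w,f$ as in (2.2) and $v\ne0$ with $q\|v-f(v)w\|\ge\|v\|$. Put $x_0=f(v)w$. Then $v\in A_q(x_0)$, which forces $x_0\ne0$. By (4.1) we can arrange that $z_0=v$. For every $\alpha_0$ we then have $\|x_1\|\ge|f(x_1)|=|f(v)|=\|x_0\|$. $\square$

Since $\rho$ is continuous and $\kappa$ may be arbitrarily close to the modulus, part (a) shows that the first factor in (3.3) is exact. Part (b) shows that $1/k(X)$ cannot be increased if the error is to contract at every step.

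For a general space, this does not exclude convergence in a weaker sense beyond $1/k(X)$. In $L_p$ we can exclude it, and for a much wider class of methods. Call a method *affine* if it obtains $z_n$ from $0\in g_n(z_n-x_n)+T(z_n)$ and chooses each center $x_n$ in the affine hull

$$H_n=\operatorname{aff}\{x_0,z_0,\dots,z_{n-1}\}$$

by a deterministic rule, which may depend in any way on the preceding steps. Relaxed, inertial, anchored and Anderson-type iterations are all affine. Such classes are customary in lower complexity bounds; compare [18].

Put $\rho_*(q)=\min_\alpha\rho(q,\alpha)$. The minimum exists because $\rho$ is continuous and $\rho(q,\alpha)\ge|1-\alpha|$. It is at most $\rho(q,0)=1$. For $q>0$ it is positive, since $\rho(q,1)>0$. With the best parameters, Theorem 3.1 bounds $\|x_n-x^*\|$ by $\|x_0-x^*\|\prod_{j<n}\rho_*(q_j)$. The next theorem gives the matching lower bound.

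**Theorem 4.2.** *Let $X=L_p[0,1]$ with $1\le p<\infty$, let $T=I$, and let $x_0$ be a nonzero constant function. Let $q_n\in(0,1)$ and $\varepsilon\in(0,1)$. For every affine method there are linear operators $g_n$ with $\|g_n\|\le q_n$ such that the iterates, which are uniquely determined, satisfy*

$$\|x_n\|\ge(1-\varepsilon)\,\|x_0\|\prod_{j<n}\rho_*(q_j)\quad\text{for all }n . \tag{4.2}$$

*In particular, if $p\ne2$ and $q_n=1/k(X)$ for all $n$, then $\|x_n\|\ge(1-\varepsilon)\|x_0\|$ for all $n$.*

*Proof.* We denote by $1$ the constant function. In the first two steps $q\in(0,1)$ is fixed.

*Step 1. We have $\rho(q,\alpha)=\sup\{\|1+\alpha(\xi-1)\| : \xi\in A_q(1)\}$.*

By (2.4), the supremum defining $\rho$ may be restricted to pairs with $\|z\|<q\|z-x\|$. This condition is open, so we may also require that $x\ne0$ almost everywhere. For such a pair with $\|x\|=1$, we make the standard change of density. Regard $z/x$ as a random variable on $([0,1],|x|^p\,dt)$, and let $\xi$ have the same distribution under Lebesgue measure. Then $\|a+b\xi\|=\|ax+bz\|$ for all real $a,b$, and the claim follows.

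*Step 2. If $0<\gamma<\rho_*(q)$, there is a single $\xi\in A_q(1)$ with $\|1+\alpha(\xi-1)\|\ge\gamma$ for all $\alpha\in\mathbb R$.*

For $\xi\in A_q(1)$, the function $F_\xi(\alpha)=\|1+\alpha(\xi-1)\|^p$ is convex, and it is coercive because $\xi\neq1$. The sets $\{\alpha:F_\xi(\alpha)\le\gamma^p\}$ are compact intervals, possibly empty, and by Step 1 they have no common point. By Helly's theorem on the line, two of them, say those of $\xi'$ and $\xi''$, are disjoint. Hence the convex set

$$\{(a,b) : a\ge F_{\xi'}(\alpha)\text{ and }b\ge F_{\xi''}(\alpha)\text{ for some }\alpha\}$$

does not meet $(-\infty,\gamma^p]^2$. Separating the two sets, we obtain $t\in[0,1]$ with $tF_{\xi'}+(1-t)F_{\xi''}\ge\gamma^p$ on $\mathbb R$.

Let the distribution of $\xi$ be the mixture of those of $\xi'$ and $\xi''$ with weights $t$ and $1-t$. Then $\int|\xi|^p\le q^p\int|\xi-1|^p$ and $F_\xi=tF_{\xi'}+(1-t)F_{\xi''}$, as required.

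*Step 3. Construction of the proximal points.*

Choose $0<\gamma_n<\rho_*(q_n)$ with $\prod_n\big(\gamma_n/\rho_*(q_n)\big)\ge1-\varepsilon$, and take $\xi_n\in A_{q_n}(1)$ from Step 2. Let $\eta_n$ be a point of least norm on the line through $1$ and $\xi_n$, and put $r_n=\|\eta_n\|\ge\gamma_n$. By the Hahn–Banach theorem there is $\psi_n$ of norm one in the dual space $L_{p'}$ such that

$$\int\psi_n=\int\psi_n\xi_n=\int\psi_n\eta_n=r_n . \tag{4.3}$$

Identify $[0,1]$, as a measure space, with the product of countably many copies of itself, with coordinates $t_0,t_1,\dots$. Regard $\xi_n$, $\eta_n$ and $\psi_n$ as functions of $t_n$. We take $x_0=1$; for another constant, multiply all the $z_n$ below by that constant. Put

$$z_n=\eta_0\cdots\eta_{n-1}\xi_n,\qquad\Psi_n=\psi_0\cdots\psi_{n-1},\qquad R_n=r_0\cdots r_{n-1}.$$

Then $\|\Psi_n\|_{p'}=1$, and (4.3) gives $\int\Psi_n=\int\Psi_nz_j=R_n$ for $j<n$. Thus every $x\in H_n$ satisfies $\int\Psi_nx=R_n$, whence

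$$\|x\|\ge R_n\ge(1-\varepsilon)\prod_{j<n}\rho_*(q_j). \tag{4.4}$$

Such an $x$ depends only on $t_0,\dots,t_{n-1}$. Therefore, for almost every $t_n$,

$$\int\Psi_n\,(z_n-x)\,dt_0\cdots dt_{n-1}=R_n\big(\xi_n(t_n)-1\big).$$

Hölder's inequality, followed by integration in $t_n$, gives $\|z_n-x\|\ge R_n\|\xi_n-1\|$. Consequently,

$$\|z_n\|=R_n\|\xi_n\|\le q_nR_n\|\xi_n-1\|\le q_n\|z_n-x\| .$$

So $z_n\in A_{q_n}(x)$ for every $x\in H_n$. Whichever center $x_n\in H_n$ the method selects, (4.1) provides a linear $g_n$ with $\|g_n\|\le q_n$ for which $z_n$ is the only proximal point of $x_n$. This defines the $g_n$ inductively, and (4.4) gives (4.2).

If $p\ne2$, then $1/k<1$, and $\rho_*(1/k)=1$ by Lemma 2.3(c). This proves the last assertion. $\square$

For $p=2$, the product in (4.2) is $q_0\cdots q_{n-1}$, so the rate in Theorem 3.1(b) is optimal among affine methods. For $p=1$ we have $k=2$, so no affine method improves (1.3) in $L_1[0,1]$.

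## 5. NEAREST PROXIMAL POINTS AND THE CLASSICAL METHOD

Like the theorem of [1], Theorem 3.1 asserts that a good sequence exists. Suppose that $T$ is strongly subregular with constant $\kappa$, that is, $\|z-\bar x\|\le\kappa\|y\|$ for all $(z,y)\in\operatorname{gph}T$ near $(\bar x,0)$. Then no selection is needed: any $x_n,z_n$ which satisfy (1.4) and are close enough to $\bar x$ have $z_n-\bar x\in A_{q_n}(x_n-\bar x)$, and (3.3) follows with $x^*=\bar x$.

Under metric regularity alone, a simple selection rule works when $g_n$ does not depend on $n$. It is a rule of the Gauss type considered in [21] for the unrelaxed method.

**Theorem 5.1.** *In Theorem 3.1, let $g_n=g$ and $\lambda_n=\lambda$ for all $n$, and put $q=\kappa\lambda$. Take $\alpha\in(0,1]$ with $\rho(q,\alpha)<1$, for instance $\alpha=1-kq$, and take $\mu>1$ with $\beta=\mu\rho(q,\alpha)<1$. Write $J(x)=\{z:0\in g(z-x)+T(z)\}$. Then, for every $x_0$ in some neighborhood of $\bar x$, the iteration*

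$$z_n\in J(x_n),\qquad\|z_n-x_n\|\le\mu\,d(x_n,J(x_n)),\qquad x_{n+1}=(1-\alpha)x_n+\alpha z_n$$

*can be continued indefinitely, whatever choices are made. Every resulting sequence converges to a solution $x^*$ of (1.1), and*

$$\|x_n-x^*\|\le\frac{\mu\,\beta^n}{(1-q)(1-\beta)}\,\|x_0-\bar x\|\quad\text{for all }n .$$

*Proof.* Take $\delta$ and $W$ from the proof of Proposition 3.2. If $x\in\mathbb B_\delta(\bar x)$ and $J(x)\neq\emptyset$, then an admissible point $z$ exists. This is clear if $d(x,J(x))>0$. If that distance is zero, then $x\in J(x)$ because $\operatorname{gph}T\cap W$ is closed.

Put $D=\mu\|x_0-\bar x\|/(1-q)$, and let $x_0$ be so close to $\bar x$ that $\|x_0-\bar x\|+D/(1-\beta)\le\delta$. Proposition 3.2 with $y=0$, $x=z=\bar x$ and $x'=x_0$, together with (2.3), gives $d(x_0,J(x_0))\le\|x_0-\bar x\|/(1-q)$. Hence $z_0$ can be chosen, and $\|z_0-x_0\|\le D$.

Suppose that $\|z_j-x_j\|\le D\beta^j$ for $j\le n$. Then $x_n$, $z_n$ and $x_{n+1}$ are within $D/(1-\beta)$ of $x_0$, so they lie in $\mathbb B_\delta(\bar x)$. Since $x_{n+1}-x_n=\alpha(z_n-x_n)$, Proposition 3.2 gives $z'\in J(x_{n+1})$ of the form $z'=z_n+\alpha b$ with $b\in\operatorname{co}A_q(z_n-x_n)$. By (2.3),

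$$\|z'-x_{n+1}\|=\|(1-\alpha)(z_n-x_n)+\alpha b\|\le\rho(q,\alpha)\|z_n-x_n\| .$$

Thus $z_{n+1}$ can be chosen, and every admissible choice satisfies $\|z_{n+1}-x_{n+1}\|\le D\beta^{n+1}$.

It follows that $x_n$ and $z_n$ converge to a common limit $x^*$, with $\|x_n-x^*\|\le D\beta^n/(1-\beta)$. Passing to the limit in $-g(z_n-x_n)\in T(z_n)$ gives $0\in T(x^*)$. $\square$

As an illustration, we return to the classical method without relaxation. Under an additional assumption on $T$, Theorem 3.1 removes the smallness condition on its parameters. We use the change of variables behind the Yosida regularization, as in [6, 19].

**Corollary 5.2.** *Let $T:X\rightrightarrows X$ have locally closed graph at $(\bar x,0)\in\operatorname{gph}T$. Suppose that, for some $c>0$, the mapping $T_c=(T^{-1}-cI)^{-1}$ satisfies $\operatorname{reg}T_c(\bar x|0)<c/k(X)$. Then, for every bounded sequence $\lambda_n\ge0$, there is a neighborhood $O$ of $\bar x$ such that from each $x_0\in O$ the iteration*

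$$\lambda_n(x_{n+1}-x_n)+T(x_{n+1})\ni0$$

*admits a sequence converging linearly to $\bar x$.*

*Proof.* The graph of $T_c$ is the image of that of $T$ under the homeomorphism $(x,y)\mapsto(x-cy,y)$, so it is locally closed at $(\bar x,0)$. Put $\kappa=c/k$, $\alpha_n=1/(1+c\lambda_n)$ and $g_n=\alpha_n\lambda_nI$. The numbers $q_n=\kappa\alpha_n\lambda_n$ satisfy $kq_n=1-\alpha_n$ and $\sup_nkq_n<1$.

Theorem 3.1(a), applied to $T_c$, gives sequences $x_n$, $z_n$ such that $x_n$ converges linearly to $\bar x$ and

$$y_n:=\alpha_n\lambda_n(x_n-z_n)=\lambda_n(x_n-x_{n+1})\in T_c(z_n).$$

This means that $y_n\in T(z_n+cy_n)$. Finally, $z_n+cy_n=z_n+(1-\alpha_n)(x_n-z_n)=x_{n+1}$. $\square$
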